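# Free-Support Wasserstein Barycenters with Prescribed Weights: Sharp Thresholds for the Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many free-support barycenter methods fix the weights of a set of particles and optimize only their positions. We determine the order of the number of particles that this requires when the inputs are uniform measures on $n$ points, in the worst case over the number of inputs and the dimension. For the Wasserstein-$2$ cost, $n$ equal particles are known to achieve a relative error of at most $2$. We show that $o(n^2)$ equal particles cannot guarantee any constant below $2$, however they are placed, whereas $O_\varepsilon(n^2)$ equal particles achieve $1+\varepsilon$. If unequal weights may be prescribed before the inputs are seen, the same transition occurs at order $n\log n$, and this lower bound holds already in $\mathbb R^3$. For sufficiently small $\varepsilon$, both orders remain sharp for every exponent $1<p<\infty$. For $p\ge2$, the error below the thresholds is asymptotically exactly $2^{p-1}$. The lower bounds need no complexity assumption, and the upper bounds come from simple sampling and rounding algorithms.

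## 1 Introduction

Wasserstein barycenters [1] average probability measures in a way that respects the geometry of the underlying space. A common numerical approach represents the barycenter by $m$ particles, fixes their weights, usually to $1/m$, and moves the particles. Examples are the fixed-weight version of the method of Cuturi and Doucet [12], the closely related fixed-point iteration [4], and the swapping algorithm [21]. The user of such a method has to choose $m$ and the weights in advance.

Von Lindheim [20] analyzed one step of the fixed-point iteration for $p=1,2$. For $N$ equally weighted inputs with $n$ equally weighted points each, his reference algorithm uses $n$ equal particles and his pairwise algorithm uses $Nn$. Both have relative error at most $2$, the former in expectation. A factor $2$ also appears in [9] and, for multi-dimensional assignment, in [8]. The example in [20] that shows the bound to be sharp has a simple cause: an atom ought to be split into two halves, and the iteration never splits mass [20, Rem. 4.8]. One might therefore hope that splitting every atom into a bounded number of pieces always makes room for a nearly optimal solution.

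Much is known when the weights are free. There is an optimal barycenter with at most $Nn$ atoms [5]. Computing one is NP-hard in general [3], but for $p=2$ it takes polynomial time in fixed dimension [2], and there is an approximation scheme in arbitrary dimension [23]. Barycenters with a bounded number of freely weighted atoms are studied in [11, 17]. For equal weights, it is known that multi-marginal problems with uniform marginals need not have Monge solutions [14, 15], so $n$ particles may miss the optimum. Resampling estimates such as [16] give additive errors that scale with the diameter of the data. We are not aware of earlier results on the number of particles of prescribed weight needed for a given relative error.

We answer this question for inputs that are uniform measures on $n$ points. For $p=2$ and fixed $\varepsilon\in(0,1)$, the results are the following.

- **Equal weights.** There are instances, with a number of inputs depending only on $\varepsilon$, on which every measure made of at most $c_\varepsilon n^2$ equal particles has relative error at least $2-\varepsilon$. They live in dimension $O(\log n)$. In $\mathbb R^3$ we obtain $c_\varepsilon n^{4/3}$ in place of $c_\varepsilon n^2$. Conversely, $C_\varepsilon n^2$ equal particles suffice for relative error $1+\varepsilon$, for any number of inputs in any dimension.
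- **Arbitrary prescribed weights.** One explicit weight vector with $O_\varepsilon(n\log n)$ entries admits relative error $1+\varepsilon$ on all instances. Every weight vector with at most $c_\varepsilon n\log n$ entries has relative error at least $2-\varepsilon$ on some instance in $\mathbb R^3$.

In particular, neither further iterations nor global optimization of the positions can improve the worst-case constant of the algorithms in [20]. This remains true if every input atom is split into $o(n)$ equal pieces. The upper bounds hold for all $p\ge1$. The lower bounds hold for all $p>1$, with $2^{p-1}$ in place of $2$. Along the way, we extend the pairwise lower bound of [20] to all $p\geq 1$, as asked in the conclusion of that paper.

Section 2 fixes the notation, and Section 3 describes the algorithms and the weights. Section 4 contains the proofs. The main results are Theorems 4.5 and 4.7, which are combined in Corollary 4.12. Section 5 lists the cases that remain open.

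## 2 Barycenters with Prescribed Weights

Let $1\le p<\infty$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$. A discrete measure always has finite support. For discrete measures $\mu,\nu$ of equal mass, put
$$
\mathcal W_p^p(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^p\,\mathrm d\pi(x,y),
$$
where $\Pi(\mu,\nu)$ is the set of transport plans. Our inputs are *$n$-point clouds*
$$
\mu^i=\frac1n\sum_{l=1}^n\delta(x^i_l),\qquad i=1,\dots,N,
$$
in which points may be repeated. For a probability vector $\lambda$ with positive entries, a barycenter minimizes
$$
\Psi_p(\nu)=\sum_{i=1}^N\lambda_i\mathcal W_p^p(\nu,\mu^i)
$$
over all probability measures. A discrete minimizer exists, see [5] and [20, Thm. 2.1]. We denote it by $\hat\nu$ and call $\Psi_p(\nu)/\Psi_p(\hat\nu)$ the relative error of $\nu$.

**Definition 2.1.** For a probability vector $w=(w_1,\dots,w_m)$ with positive entries, let
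$$
\mathcal P_w=\Big\{\sum_{t=1}^m w_t\delta(y_t):y_1,\dots,y_m\in\mathbb R^d\Big\}.
$$
The summands are called *particles*, and their positions may coincide. Let $\rho_p(n,w)$ be the smallest $\rho\geq1$ such that
$$
\min_{\nu\in\mathcal P_w}\Psi_p(\nu)\le\rho\,\Psi_p(\hat\nu)
$$
for all $d$, $N$, $\lambda$ and all $n$-point clouds $\mu^1,\dots,\mu^N$ in $\mathbb R^d$. If there is no such $\rho$, set $\rho_p(n,w)=\infty$.

We write $u_m=(1/m,\dots,1/m)$ and $\kappa_p=\max\{2,2^{p-1}\}$. Identical inputs show that $\rho_p(n,u_m)$ can be finite only if $n$ divides $m$.

*In all algorithms and proofs, we multiply the measures by $n$, so that each input point has mass one.* This does not change relative errors.

## 3 Algorithms for Prescribed Weights

### 3.1 Motivation

A barycenter may owe most of its advantage over the inputs to very light atoms. Moreover, a tiny error in the mass of a distant cluster can cost more than $\Psi_p(\hat\nu)$. So we cannot simply round the weights of $\hat\nu$. Instead, we couple the given measure to one input, the reference, and return all mass that we do not use to the reference point it is coupled with. We do this twice: first to reduce the number of atoms, and then to make their masses multiples of $1/k$.

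Throughout this section, $\nu=\sum_{t=1}^M\nu_t\delta(y_t)$ has mass $n$ and all $\nu_t>0$. For each $i$, fix an optimal plan $\pi^i\in\mathbb R^{M\times n}$ from $\nu$ to $\mu^i$ that is a vertex of the transport polytope. It has fewer than $M+n$ nonzero entries, and its columns sum to one.

### 3.2 Sampling Algorithm

The first step is auxiliary. It is importance sampling of the kind used for coresets [18], and it serves only to remove the dependence on $N$.

> **Algorithm 1 (sampling).** Input: $\nu$ and a sample size $S\ge2n$.
>
> 1. Choose $j$ minimizing $U=\mathcal W_p^p(\nu,\mu^j)$. If $U=0$, return $\mu^j$.
> 2. Set $c_{tl}=\|y_t-x^j_l\|^p$ and $g_{tl}=\frac12\big(c_{tl}/U+1/n\big)$.
> 3. Draw $S$ independent pairs $(t_r,l_r)$ with probabilities $\pi^j_{tl}g_{tl}$.
> 4. Set $b_r=1/(Sg_{t_rl_r})$ and $B_l=\sum_{r:\,l_r=l}b_r$.
> 5. Return $\displaystyle\nu'=\sum_{r=1}^S\frac{b_r}{\max\{1,B_{l_r}\}}\,\delta(y_{t_r})+\sum_{l=1}^n(1-B_l)_+\,\delta(x^j_l)$.

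The terms belonging to each index $l$ have total mass one, and $\nu'$ has at most $S+n$ atoms.

### 3.3 Rounding Algorithm

> **Algorithm 2 (rounding).** Input: $\nu$ and an integer $k\geq1$.
>
> 1. For each $j$, set $\pi^{j,0}=\lfloor k\pi^j\rfloor/k$ entrywise and $\pi^{j,1}=\pi^j-\pi^{j,0}$.
> 2. Set $\displaystyle\nu^j=\sum_{t,l}\big(\pi^{j,0}_{tl}\,\delta(y_t)+\pi^{j,1}_{tl}\,\delta(x^j_l)\big)$.
> 3. Return a measure $\tilde\nu\in\{\nu^1,\dots,\nu^N\}$ of smallest cost $\Psi_p$.

The mass returned to $x^j_l$ is $1-\sum_t\pi^{j,0}_{tl}$, which is a multiple of $1/k$. Hence $\tilde\nu$ consists of $kn$ equal particles, located at no more than $M+n$ points.

### 3.4 Geometric Weights

Since many of these particles coincide, they can be grouped. The group sizes can be fixed in advance by a greedy rule. Set $r_0=kn$ and, as long as $r_{t-1}>0$,
$$
a_t=\Big\lceil\frac{r_{t-1}}{M+n}\Big\rceil,\qquad r_t=r_{t-1}-a_t,\qquad w_t=\frac{a_t}{kn}. \tag{3.1}
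$$
The probability vector $w$ depends only on $n$, $M$ and $k$. Up to rounding, its entries decay geometrically.

## 4 Analysis

### 4.1 Upper Bounds

In this subsection, $C_p$ denotes constants depending only on $p$. The first lemma is [20, Prop. 4.2] for $p=1,2$. The interpolation argument behind it is classical, see [24].

**Lemma 4.1.** For every $p\geq1$ and every discrete $\nu$,
$$
\sum_{i,j=1}^N\lambda_i\lambda_j\mathcal W_p^p(\mu^i,\mu^j)\le\kappa_p\Psi_p(\nu).
$$
In particular, $\rho_p(n,u_{kn})\le\kappa_p$ for every integer $k\ge1$.

*Proof.* Consider the operator $(\xi_i)_i\mapsto(\xi_i-\xi_j)_{i,j}$ from $L^p(\lambda)$ to $L^p(\lambda\otimes\lambda)$. Its norm is at most $2$ for $p=1,\infty$ and at most $\sqrt2$ for $p=2$. The Riesz–Thorin theorem gives
$$
\sum_{i,j}\lambda_i\lambda_j|\xi_i-\xi_j|^p\le\kappa_p\sum_i\lambda_i|\xi_i|^p .
$$
Taking inner products with a standard Gaussian vector and averaging extends this to $\xi_i\in\mathbb R^d$. Glue optimal plans along $\nu$ to obtain random points $Y\sim\nu/n$ and $X_i\sim\mu^i/n$. Apply the inequality to $\xi_i=X_i-Y$ and take expectations. For the last claim, take $\nu=\hat\nu$ and note that the left-hand side is $\sum_j\lambda_j\Psi_p(\mu^j)$. ∎

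We use two standard facts on VC dimension. First, the sets $\{\phi>0\}$, where $\phi$ ranges over a $v$-dimensional space of functions, have VC dimension at most $v$ [13]. Second, for a class of VC dimension at most $v$, the empirical measure $\mathbb P_S$ of $S$ independent samples from $\mathbb P$ satisfies $\mathbb E\sup_A|\mathbb P_S(A)-\mathbb P(A)|\le C\sqrt{v/S}$, with an absolute constant $C$ [22, Thm. 8.3.23].

**Proposition 4.2.** Let $0<\varepsilon\le1$ and $S\ge C_p\varepsilon^{-2p}n$. Then Algorithm 1 satisfies $\mathbb E\Psi_p(\nu')\le(1+\varepsilon)\Psi_p(\nu)$.

*Proof.* We may assume $U>0$. For $0<\eta\le1$, put $\beta=(1+\eta)^{p-1}$ and $\Lambda=(1+1/\eta)^{p-1}$. By convexity,
$$
(a+b)^p\le\beta a^p+\Lambda b^p\qquad(a,b\ge0). \tag{4.1}
$$
Fix $i$ and define $\Gamma(t,l,l')=\pi^j_{tl}\pi^i_{tl'}/\nu_t$. For the analysis, extend each sample by an index $l'_r$, so that the triples $\omega_r=(t_r,l_r,l'_r)$ are independent with law $g\Gamma$. For $f\in\mathbb R^n$, set
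$$
f^c(y)=\min_{l'}\big(\|y-x^i_{l'}\|^p-f_{l'}\big),\qquad
\varphi_l=\min_{l'}\big(\beta\|x^j_l-x^i_{l'}\|^p-f_{l'}\big),
$$
$$
H_f(t,l,l')=\min\big\{\beta^2\|y_t-x^i_{l'}\|^p-f_{l'}-\varphi_l,\ \Lambda c_{tl}\big\}.
$$
From $\beta\ge1$ and (4.1), we get
$$
f^c(x^j_l)\le\varphi_l,\qquad f^c(y_t)\le\varphi_l+H_f(t,l,l'),\qquad |H_f(t,l,l')|\le\beta\Lambda c_{tl}.
$$
The $l$- and $l'$-marginals of $\Gamma$ are counting measures, so
$$
\sum_{l'}f_{l'}+\sum_l\varphi_l+\int H_f\,\mathrm d\Gamma\le\beta^2\mathcal W_p^p(\nu,\mu^i).
$$
Kantorovich duality states that $\mathcal W_p^p(\nu',\mu^i)=\max_f\big(\sum_{l'} f_{l'}+\int f^c\,\mathrm d\nu'\big)$. The division in Step 5 changes $b_r$ by at most $b_r(B_{l_r}-1)_+$. Therefore
$$
\mathcal W_p^p(\nu',\mu^i)\le\beta^2\mathcal W_p^p(\nu,\mu^i)
+\sup_f\Big(\sum_rb_rH_f(\omega_r)-\int H_f\,\mathrm d\Gamma\Big)
+\beta\Lambda\sum_rb_rc_{t_rl_r}(B_{l_r}-1)_+ . \tag{4.2}
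$$

The supremum is the largest deviation of an empirical mean of $H_f/g$ from its expectation, and $|H_f/g|\le2\beta\Lambda U$. For fixed $\tau$, we have
$$
\{H_f/g>\tau\}=\{\Lambda c_{tl}>\tau g_{tl}\}\cap\{\beta^2\|y_t-x^i_{l'}\|^p-\tau g_{tl}-f_{l'}-\varphi_l>0\}.
$$
The first set on the right does not depend on $f$. Hence, as $f$ varies, these sets have VC dimension at most $2n+1$. Integrating over $|\tau|\le2\beta\Lambda U$ bounds the expected supremum by $C\beta\Lambda U\sqrt{n/S}$.

For the last term in (4.2), note that $b_r\le2n/S$. Conditionally on sample $r$, the contribution of the other samples to $B_{l_r}$ has mean at most $1$ and variance at most $2n/S$. So the conditional expectation of $(B_{l_r}-1)_+$ is at most $2n/S+\sqrt{2n/S}$. Furthermore, $\mathbb E\sum_rb_rc_{t_rl_r}=U$.

Averaging (4.2) over $i$ and using $U\le\Psi_p(\nu)$ gives
$$
\mathbb E\Psi_p(\nu')\le\big(\beta^2+C\beta\Lambda\sqrt{n/S}\big)\Psi_p(\nu).
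$$
Take $\eta$ to be a small multiple of $\varepsilon$, so that $\beta^2\le1+\varepsilon/2$ and $\Lambda\le C_p\varepsilon^{1-p}$. ∎

The key to the upper bounds is the next estimate. It shows that rounding is harmless once the total rounded mass is small compared with the mass of a single input point, no matter how far that mass travels.

**Proposition 4.3.** If $\nu$ has at most $M$ atoms, then Algorithm 2 satisfies
$$
\Psi_p(\tilde\nu)\le\Big(1+\Big(\frac{2\kappa_p(M+n)}{k}\Big)^{1/p}\Big)^p\,\Psi_p(\nu).
$$

*Proof.* For a pair $(i,j)$, define
$$
\Gamma^{ij}(t,l,a,l',a')=\pi^{j,a}_{tl}\,\pi^{i,a'}_{tl'}/\nu_t,\qquad a,a'\in\{0,1\}.
$$
Its $(l,l')$-marginal is doubly stochastic. By Birkhoff's theorem, it is the expectation of a random permutation matrix. Draw this permutation, and complete each of its $n$ pairs $(l,l')$ to a tuple according to the conditional law under $\Gamma^{ij}$. We obtain a random list of $n$ tuples whose expected counting measure is $\Gamma^{ij}$, and in which each $l$ and each $l'$ occurs exactly once.

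Exchanging $(l,a)$ with $(l',a')$ turns such a list for $(i,j)$ into one for $(j,i)$. For $i<j$, we use this to define the list for $(j,i)$. For $i=j$, we apply the exchange with probability $1/2$. Now draw $i$ and $j$ independently from $\lambda$, draw the list, and sum over its tuples to define
$$
A=\sum\|y_t-x^i_{l'}\|^p,\qquad A'=\sum\|y_t-x^j_l\|^p .
$$
Let $\mathcal B$ be the event that some tuple has $a=1$ or $a'=1$. By construction, $(A,A',1_{\mathcal B})$ and $(A',A,1_{\mathcal B})$ have the same law. Thus
$$
\mathbb E[A1_{\mathcal B^c}+A'1_{\mathcal B}]=\mathbb EA=\Psi_p(\nu). \tag{4.3}
$$
Each $\pi^{j,1}$ has mass at most $(M+n)/k$, so $\mathbb P(\mathcal B\mid i,j)\le2(M+n)/k$.

Let $\zeta$ be the random cloud that has one point for each tuple, at $y_t$ if $a=0$ and at $x^j_l$ if $a=1$. Then $\mathbb E[\zeta\mid i,j]=\nu^j$. Outside $\mathcal B$, we have $\mathcal W_p^p(\zeta,\mu^i)\le A$. On $\mathcal B$, we use $\mathcal W_p^p(\zeta,\mu^j)\le A'$ and the triangle inequality. Altogether,
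$$
\mathcal W_p(\zeta,\mu^i)\le(A1_{\mathcal B^c}+A'1_{\mathcal B})^{1/p}+1_{\mathcal B}\,\mathcal W_p(\mu^j,\mu^i).
$$
Since $\mathcal W_p^p$ is convex in each argument, $\sum_j\lambda_j\Psi_p(\nu^j)\le\mathbb E\,\mathcal W_p^p(\zeta,\mu^i)$. Minkowski's inequality, (4.3) and Lemma 4.1 finish the proof. ∎

**Lemma 4.4.** The vector $w$ in (3.1) has at most $(M+n)(1+\log k)+1$ entries. Every measure in $\mathcal P_{u_{kn}}$ with at most $M+n$ atoms belongs to $\mathcal P_w$.

*Proof.* We have $r_t\le kn\,e^{-t/(M+n)}$. After at most $\lceil(M+n)\log k\rceil$ steps, the remainder is at most $n$, and at most $n$ steps follow.

Regard the atoms as bins with integer capacities summing to $kn$. Before step $t$, the unused capacities are integers summing to $r_{t-1}$. One of them is therefore at least $a_t$, and we place particle $t$ in that bin. At the end, all bins are full. ∎

**Theorem 4.5.** Let $p\ge1$, $n\ge1$ and $0<\varepsilon\le1$.

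(i) For every integer $k\ge C_p\varepsilon^{-3p}n$, we have $\rho_p(n,u_{kn})\le1+\varepsilon$.

(ii) There is a vector $w$ of the form (3.1), depending only on $n,p,\varepsilon$, with at most $C_p\varepsilon^{-2p}n\log(2n/\varepsilon)$ entries and $\rho_p(n,w)\le1+\varepsilon$.

*Proof.* Apply Proposition 4.2 to $\hat\nu$. Some outcome has cost at most $(1+\varepsilon/3)\Psi_p(\hat\nu)$ and at most $M=\lceil C_p\varepsilon^{-2p}n\rceil$ atoms. If $k\ge C_p\varepsilon^{-p}(M+n)$, then Proposition 4.3 loses at most another factor $1+\varepsilon/3$. This proves (i). For (ii), take the smallest such $k$ and apply Lemma 4.4. ∎

**Remark 4.6.** For $p=2$, rational data and fixed $\varepsilon$, the scheme of [23] computes a discrete measure of relative error $1+\varepsilon$ in polynomial time. Using it in place of $\hat\nu$, we find positions for the weights of Theorem 4.5 in randomized polynomial time, with expected relative error $1+O(\varepsilon)$. We do not claim that the fixed-point iteration finds such positions.

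### 4.2 Sharpness

For $p>1$ and $d\ge3$, put
$$
q=\frac p{p-1},\qquad d_0=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad\alpha=\frac{d_0}{d_0+q}.
$$
For $p=2$ and $d=3$, this gives $\alpha=1/3$. If $d\ge2\log n+2$, then $n^{\alpha}\ge e^{-q}n$.

**Theorem 4.7.** Let $p>1$ and $\varepsilon>0$. There are $N$, $n_0$ and $c>0$, depending only on $p$ and $\varepsilon$, such that the following holds for all $d\ge3$ and $n\ge n_0$, with $\lambda=u_N$.

(i) There are $N$ clouds of $n$ points in $\mathbb R^d$ such that
$$
\Psi_p(\hat\nu)>0\quad\text{and}\quad\Psi_p(\nu)\ge(2^{p-1}-\varepsilon)\,\Psi_p(\hat\nu) \tag{4.4}
$$
for every discrete probability measure $\nu$ whose atoms all have mass at least $1/(cn^{1+\alpha})$. In particular, this covers all $\nu\in\mathcal P_{u_m}$ with $m\le cn^{1+\alpha}$.

(ii) For every $w$ with at most $cn\log n$ entries, there are $N$ clouds of $n$ points in $\mathbb R^d$ such that (4.4) holds for all $\nu\in\mathcal P_w$.

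In both cases, the points of each cloud can be chosen distinct.

The inputs will agree except at a bounded number of locations, the hubs. The hubs are connected through a large graph whose edges are drawn as chains of points. Such chains were used by Andoni, Naor and Neiman [6] to realize graph metrics by transport costs in $\mathbb R^3$. A good barycenter gains the factor $2^{p-1}$ by placing a little mass between consecutive points, all over the graph. Heavy particles can do this only on a small part of the graph, and every small part is almost a forest. On such a part we can flatten the Kantorovich potentials, which shows that almost nothing is gained.

#### A graph with flexible potentials

Let $Q_D$ be the cube graph on $\{-1,1\}^D$. An *$R$-fold cover* of a graph replaces each vertex by $R$ vertices and each edge by a perfect matching between the two corresponding sets. The next lemma is a version of the local sparsity of random graphs, a familiar source of integrality gaps [7, 10].

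**Lemma 4.8.** For $D\ge2$ and $0<\gamma<1$, there are $R_0\in\mathbb N$ and $c_0>0$ with the following property. For every multiple $R$ of $R_0$, there is an $R$-fold cover $H$ of $Q_D$ in which every set $E'$ of at most $c_0R$ edges contains a forest with at least $(1-\gamma)|E'|$ edges.

*Proof.* A graph $(V,E)$ has a cover on $V\times\{0,1\}^E$ in which crossing an edge flips the corresponding bit. A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times. So the girth at least doubles. Iterating, we get an $R_0$-fold cover $H_0$ of $Q_D$ with girth at least $2/\gamma$. Let $v_0$ be its number of vertices.

Let $H$ be a $t$-fold cover of $H_0$ with independent uniform matchings, where $t=R/R_0$. For $j\le t/e$, put $b=\lceil(1+\gamma/2)j\rceil$. Any $b$ given pairs among $j$ given vertices are all edges with probability at most $(2/t)^b$. The probability that some $j$ vertices span at least $b$ edges is therefore at most
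$$
\Big(\frac{ev_0t}j\Big)^j\Big(\frac{ej^2}{2b}\Big)^b\Big(\frac2t\Big)^b
\le\Big(e^3v_0\,(j/t)^{\gamma/2}\Big)^j.
$$
If $c'=c'(v_0,\gamma)$ is small, this is at most $3^{-j}$ for all $j\le c't$. Hence we can fix $H$ so that any $j\le c't$ vertices span at most $(1+\gamma/2)j$ edges.

Let $|E'|\le c't/2$, and consider a component of $E'$ with $j$ vertices that is not a tree. It has at least $j$ edges, and $j\ge2/\gamma$. A spanning tree omits at most $\gamma j/2+1\le\gamma j$ of its edges. Take $c_0=c'/(2R_0)$. ∎

Given $H$ and an integer $L$, we form a graph $G$ as follows. For each $v\in Q_D$, add a *hub* $v^*$, and join it to each of the $R$ vertices above $v$ by a new path with $L$ edges. The graph $G$ is simple and bipartite.

For $s\in\{-1,1\}^D$, let $h_s(v)=\langle s,v\rangle/2$. We also regard $h_s$ as a function on $H$. It changes by exactly $1$ along each edge of $H$. From now on, $\mathbb E$ denotes the uniform average over $s$. For vertices $z,z'$ of $H$, independence of the signs gives
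$$
\mathbb E\,(h_s(z)-h_s(z'))^2\le\operatorname{dist}_H(z,z'). \tag{4.5}
$$
For an edge $e=zz'$, write $|\nabla f(e)|=|f(z)-f(z')|$. It is essential that $L$ does not depend on $D$ in the next lemma. Its proof uses a random partition, as in the theory of Lipschitz extensions [19].

**Lemma 4.9.** For every $0<\eta<1$, there is $L\in\mathbb N$ with the following property. For every $D\ge2$, there are $R_0\in\mathbb N$ and $c_1>0$, and for every multiple $R$ of $R_0$ there is a graph $G$ as above, such that the following holds. If $\omega\ge0$ is a weight on the edges of $G$ with at most $c_1R$ nonzero values, then there are functions $f_s$ on the vertices of $G$ with

(a) $f_{-s}=-f_s$, $\ |f_s|\le D/2$, and $f_s(v^*)=h_s(v)$ for all $v$;

(b) $|\nabla f_s(e)|\le1+\eta$ for all edges $e$;

(c) $\sum_e\omega(e)\,\mathbb E|\nabla f_s(e)|\le\eta\sum_e\omega(e)$.

*Proof.* Fix an integer $b\ge16/\eta$ and put
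$$
\tau=b^3,\qquad P=L=b^4,\qquad\Delta=b^5,\qquad Z=2(D+1)^{2P+1}.
$$
Take $H$ from Lemma 4.8 with $\gamma=1/(bZ)$, and let $c_1=c_0/Z$. Write $|\omega|=\sum_e\omega(e)$.

*Step 1: a forest.* For an edge $e$ of $H$ with $\omega(e)>0$, let $\mathcal N(e)$ be the set of edges of $H$ that have an endpoint within $H$-distance $2P$ of an endpoint of $e$. This is a connected subgraph with at most $Z$ edges and diameter at most $4P+3$. The union $E'$ of these sets has at most $c_0R$ edges. Give $e'\in E'$ the weight
$$
\tilde\omega(e')=\sum_{e:\,e'\in\mathcal N(e)}\omega(e).
$$
These weights sum to at most $Z|\omega|$.

Build a forest greedily, in order of decreasing $\tilde\omega$. It contains a largest forest of each superlevel set of $\tilde\omega$, so it omits at most a fraction $\gamma$ of each such set. Integrating over the levels, the omitted edges have $\tilde\omega$-weight at most $\gamma Z|\omega|=|\omega|/b$. Consequently, the edges $e$ for which $\mathcal N(e)$ is not contained in the forest have $\omega$-weight at most $|\omega|/b$.

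*Step 2: small pieces.* Root each tree and choose a uniformly random residue modulo $\Delta$. Delete all forest edges whose deeper endpoint has a depth with this residue. Each remaining piece has a top vertex at distance less than $\Delta$ from all its vertices.

Call an edge $e$ of $H$ with $\omega(e)>0$ *safe* if all edges of $\mathcal N(e)$ remain. If $\mathcal N(e)$ was contained in the forest, it is cut with probability at most $(4P+3)/\Delta\le5/b$. We can therefore fix a residue for which the unsafe edges of $H$ have weight at most $6|\omega|/b$.

*Step 3: flattening.* Let $X$ be the set of endpoints of safe edges. Two vertices of $X$ at distance at most $2P$ lie in the same piece. For a vertex $z$ of $H$, put
$$
\psi(z)=\big(1-\operatorname{dist}_H(z,X)/P\big)_+ .
$$
If $\psi(z)>0$, let $o(z)$ be the top vertex of the piece that contains a nearest vertex of $X$. Adjacent vertices with $\psi>0$ have the same $o$. Define
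$$
f_s(z)=h_s(z)-\psi(z)\,\big[h_s(z)-h_s(o(z))\big]_\tau ,
$$
where $[\cdot]_\tau$ is truncation to $[-\tau,\tau]$, and the second term is zero if $\psi(z)=0$. Set $f_s(v^*)=h_s(v)$ and interpolate linearly along the hub paths. Since $f_s(z)$ lies between $h_s(z)$ and $h_s(o(z))$, property (a) holds.

On a hub path, $|\nabla f_s|\le\tau/L=1/b$. On an edge of $H$, we may use the same $o$ at both ends. For fixed $\psi\in[0,1]$, the map $a\mapsto a-\psi[a]_\tau$ is $1$-Lipschitz, and $\psi$ changes by at most $1/P$ along the edge. Hence $|\nabla f_s|\le1+\tau/P=1+1/b$, which proves (b).

On a safe edge, $\psi=1$ at both ends. So $f_s$ equals $h_s(o)$ at both ends unless the truncation is active at one of them. By (4.5) and Chebyshev's inequality, this has probability at most $2\Delta/\tau^2=2/b$. Thus $\mathbb E|\nabla f_s|\le4/b$ on safe edges and on hub paths. The unsafe edges contribute at most $12|\omega|/b$ to the sum in (c), so this sum is at most $16|\omega|/b$. ∎

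#### The point clouds

Fix $0<\theta\le1/10$ with $1/\theta\in\mathbb N$. Put $j_0=\lceil2^q\rceil$, so that $j\le(j/2)^p$ for $j\ge j_0$. Apply Lemma 4.9 with $\eta=\theta^{p+1}/j_0$, and then choose $D=(L/\theta)^2$. Let $K=D2^{D-1}$ be the number of edges of $Q_D$. All constants below depend only on $p$ and $\theta$.

Let $R\ge D$ be a multiple of $R_0$. The graph $G$ has $g=2^D(RL+1)$ vertices. By a volume argument, we can assign to each vertex $u$ a point $\xi_u\in\mathbb R^{d_0}$ with $\|\xi_u\|\le\theta$, such that these points have pairwise distances at least $\sigma=\theta g^{-1/d_0}$. Let $\ell$ be the smallest positive multiple of $1/\theta$ with
$$
\ell D\le(r/2)^p,\qquad\text{where } r=\sigma\theta\ell/2. \tag{4.6}
$$
Since $p>1$, such an $\ell$ exists, and it lies between two constant multiples of $R^{q/d_0}$.

For an edge $e=uu'$ of $G$, with $u$ in the first class of the bipartition, define the *grid points*
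$$
z_{e,i}=\big((\ell-i)\xi_u,\ i\xi_{u'},\ i\big)\in\mathbb R^{2d_0+1}\subseteq\mathbb R^d,\qquad i=0,\dots,\ell .
$$
We identify $z_{e,0}$ with $u$ and $z_{e,\ell}$ with $u'$. Two consecutive points form a *link*, which has length at most $1+\theta$. Points that are $j$ links apart on one edge have distance at least $j$.

Consider $z=z_{e,i}$ and $z'=z_{e',i'}$. If the first endpoints of $e$ and $e'$ differ, comparing the first coordinate blocks gives
$$
(\ell-i)\sigma\le\|z-z'\|+\theta|i-i'|\le2\|z-z'\|.
$$
If the second endpoints differ, we get $i\sigma\le2\|z-z'\|$ in the same way. Both estimates also hold with $i'$ in place of $i$. Therefore distinct edges meet only in common endpoints, and we have the following separation property.

> **(S)** If $e\ne e'$ and $\|z-z'\|\le r$, then $e$ and $e'$ have a common endpoint, and both $z$ and $z'$ are within $\theta\ell$ links of it.

Let $J$ be an integer with $1\le J\le R/D$. Our $N=2^D$ inputs are
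$$
\mu^s=\mu^0+J\sum_{v\in Q_D}\big(D/2+h_s(v)\big)\,\delta(v^*),\qquad s\in\{-1,1\}^D. \tag{4.7}
$$
Here $D/2+h_s(v)$ is the number of coordinates in which $s$ and $v$ agree, so the second term consists of $JK$ unit masses. The measure $\mu^0$ has one unit at each grid point, and as many additional units at one fixed hub as are needed to reach total mass $n$. The number of grid points plus $JK$ is $O(R\ell)$. So the construction is possible whenever
$$
n\ge C_2R^{1/\alpha}, \tag{4.8}
$$
for a suitable constant $C_2$. Put $T=JK\ell$.

**Lemma 4.10.** For the inputs (4.7), we have $\Psi_p(\hat\nu)\le(1+\theta)^p(2^{-p}+\theta)\,T$.

*Proof.* Let $\phi=J/R\le1/D$. Starting from $\mu^0$, for each link of each edge of $H$, take mass $\phi/2$ from both ends of the link and put it at the midpoint. Every grid point keeps mass at least $1/2$. Then add $JD/2$ to each hub. This gives a measure $\nu$ of mass $n$.

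To transport $\nu$ to $\mu^s$, move all midpoint masses by half a link, toward the endpoint of their edge at which $h_s$ is larger. There are $RK\ell$ midpoints, so this costs at most $(1+\theta)^p2^{-p}T$. Afterwards, the inner points of all edges have the correct mass. Each vertex above $v$ has the signed surplus $\phi h_s(v)$, and the hub $v^*$ has the signed deficit $Jh_s(v)=R\phi h_s(v)$.

Along each hub path at $v^*$, move mass $\phi|h_s(v)|\le1/2$ across each of the $L\ell$ links, in the appropriate direction. Every source has enough mass that has not yet been moved, including the hub, since $J|h_s(v)|\le JD/2$. We have $\sum_v|h_s(v)|\le2^{D-1}\sqrt D=K/\sqrt D$. So these moves cost at most
$$
(1+\theta)^pJL\ell K/\sqrt D=(1+\theta)^p\theta T. \qquad ∎
$$

Put $C_1=2j_0K/(c_1\theta^{p+1})$. Call a particle *light* if its mass is less than $C_1J/R$, and *heavy* otherwise.

**Lemma 4.11.** Let $\nu$ be a finite sum of particles of total mass $n$, in which the light particles have total mass at most $\theta T/j_0$. Then, for the inputs (4.7),
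$$
\Psi_p(\nu)\ge\frac{1/2-4\theta}{A_\theta}\,T,\qquad\text{where } A_\theta=\frac{1+\theta}{(1-3\theta)(1-\theta)^p}.
$$

*Proof.* We may assume $\Psi_p(\nu)\le T$. We denote a particle by its position $y$. Choose a nearest grid point $\bar y$ and an edge $e(y)$ containing $\bar y$. Call the particle *off-grid* if $\|y-\bar y\|>\theta$. All inputs are supported on the grid, so the off-grid particles have total mass at most $T\theta^{-p}$. At most $K\ell R/(C_1\theta^p)$ of them are heavy.

Each heavy off-grid particle *marks* the at most $2j_0$ links of $e(y)$ that are within $j_0$ links of $\bar y$. Call an edge *crowded* if more than $\theta\ell$ of its links are marked. By the choice of $C_1$, there are at most $c_1R$ crowded edges. For a crowded edge $e$, let $\omega(e)$ be the mass of the off-grid particles with $e(y)=e$. Let $\omega=0$ on the other edges, and take the functions $f_s$ from Lemma 4.9.

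We define potentials $F_s$ on the grid. On the vertices of $G$, set $F_s=\ell f_s$. Along an edge $e$, keep $F_s$ constant across the first and last $\theta\ell$ links. If $e$ is not crowded, keep it constant across the marked links as well. At least $(1-3\theta)\ell$ links remain, and we give them equal increments. Then $F_{-s}=-F_s$ and $|F_s|\le\ell D/2$. The absolute increment across any link of $e$ is at most
$$
\frac{|\nabla f_s(e)|}{1-3\theta}\le\frac{1+\theta}{1-3\theta}\le2. \tag{4.9}
$$

We claim that, for every grid point $x$ and every particle $y$,
$$
F_s(x)-F_s(\bar y)\le A_\theta\|x-y\|^p+\operatorname{err}_s(y), \tag{4.10}
$$
where
$$
\operatorname{err}_s(y)=\begin{cases}
2j_0,&\text{if $y$ is off-grid and light},\\
2j_0|\nabla f_s(e(y))|,&\text{if $y$ is off-grid and heavy, and $e(y)$ is crowded},\\
0,&\text{otherwise.}
\end{cases}
$$
Note that $\|x-\bar y\|\le2\|x-y\|$. If $\|x-\bar y\|>r$, then by (4.6) the left-hand side of (4.10) is at most $\ell D\le\|x-y\|^p$. If $\|x-\bar y\|\le r$ and $x$ is not on $e(y)$, then it vanishes by (S).

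It remains to consider $x$ on $e(y)$, at $j\ge1$ links from $\bar y$. If $y$ is not off-grid, then $\|x-y\|^p\ge(j-\theta)^p\ge(1-\theta)^pj$. If $j\ge j_0$, then $\|x-y\|^p\ge(j/2)^p\ge j$. In both cases, (4.9) gives (4.10). Finally, let $y$ be off-grid and $j<j_0$. If $y$ is heavy and $e(y)$ is not crowded, then all links between $x$ and $\bar y$ are marked, and the left-hand side vanishes. Otherwise, (4.9) bounds it by $\operatorname{err}_s(y)$. This proves the claim.

Integrate (4.10) against an optimal plan between the particles and $\mu^s$, and average over $s$. Since $\mathbb EF_s=0$ at every grid point, the terms $F_s(\bar y)$ and the contribution of $\mu^0$ cancel. The left-hand side becomes
$$
J\ell\,\mathbb E\sum_vh_s(v)\big(D/2+h_s(v)\big)=J\ell\,2^D\frac D4=\frac T2 .
$$
The light particles contribute at most $2\theta T$ to the error term. By Lemma 4.9(c), the heavy ones contribute at most $2j_0\eta T\theta^{-p}=2\theta T$. Hence $T/2\le A_\theta\Psi_p(\nu)+4\theta T$. ∎

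*Proof of Theorem 4.7.* The quotient of the bounds in Lemmas 4.11 and 4.10 tends to $2^{p-1}$ as $\theta\to0$. Fix $\theta$ so that it exceeds $2^{p-1}-\varepsilon/2$. The inputs are not all equal, so $\Psi_p(\hat\nu)>0$.

Let $R$ be the largest multiple of $R_0$ that satisfies (4.8). Since $1/(1+q)\le\alpha\le1$, there are $n_0$ and $c_2>0$, independent of $d$, such that for $n\ge n_0$,
$$
R\ge c_2n^\alpha,\qquad R\ell\ge c_2n,\qquad\log_2(R/D)\ge c_2\log n .
$$

(i) Take $J=1$. After multiplication by $n$, all atoms of $\nu$ have mass at least $1/(cn^\alpha)$. If $c\le c_2/C_1$, none of them is light, and Lemma 4.11 applies.

(ii) Let $w$ have $m$ entries, so that the particle masses are $nw_t$. Let $J$ range over the powers of two in $[1,R/D]$, and let $M_J$ be the total mass of the particles that are light for this $J$. Then
$$
\sum_J\frac{M_J}J=\sum_{t=1}^mnw_t\sum_{J>nw_tR/C_1}\frac1J\le\frac{2C_1m}R .
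$$
There are at least $c_2\log n$ values of $J$. Since $m\le cn\log n$, one of them satisfies
$$
M_J\le\frac{2C_1c\,n}{c_2R}\,J\le\frac{2C_1c}{c_2^2}\,J\ell .
$$
For small $c$, this is at most $\theta T/j_0$. Lemma 4.11 then applies to every $\nu\in\mathcal P_w$.

Finally, moving each input point by at most $\delta$ changes $\Psi_p(\nu)^{1/p}$ by at most $n^{1/p}\delta$, uniformly in $\nu$. A sufficiently small perturbation thus makes the points distinct and preserves (4.4). ∎

The two theorems together give the thresholds. Let $\rho_p^*(n,m)$ be the infimum of $\rho_p(n,w)$ over all $w$ with at most $m$ entries.

**Corollary 4.12.** (i) Fix $p>1$ and $0<\varepsilon<2^{p-1}-1$. As $n\to\infty$, the least $m$ with $\rho_p(n,u_m)\le1+\varepsilon$ is $\Theta(n^2)$, and the least $m$ with $\rho_p^*(n,m)\le1+\varepsilon$ is $\Theta(n\log n)$.

(ii) Let $p\ge2$, and let $k_n\ge1$ and $m_n\ge n$ be integers. Then
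$$
\rho_p(n,u_{k_nn})\to\begin{cases}2^{p-1},&k_n/n\to0,\\1,&k_n/n\to\infty,\end{cases}
\qquad
\rho_p^*(n,m_n)\to\begin{cases}2^{p-1},&m_n/(n\log n)\to0,\\1,&m_n/(n\log n)\to\infty.\end{cases}
$$

*Proof.* The lower bounds follow from Theorem 4.7 with $d\ge2\log n+2$. The upper bounds follow from Theorem 4.5 and Lemma 4.1. ∎

**Remark 4.13.** In Theorem 4.7(i), the number $N$ stays fixed as $n$ grows. On these instances, the pairwise algorithm of [20] uses $Nn$ equal particles. So for large $n$, already in $\mathbb R^3$, no repositioning of its output has relative error below $2^{p-1}-\varepsilon$.

## 5 Conclusion

For $n$-point clouds and $p>1$, a relative error close to one, uniformly in the number of inputs and the dimension, requires order $n^2$ equal particles, or order $n\log n$ particles with the best prescribed weights. For $p\ge2$ and below these orders, moving particles gives asymptotically no better worst-case guarantee than choosing the best input. These are worst-case statements with very large constants, and they are compatible with the small errors observed in [20].

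Several cases remain open. Our lower bounds do not cover the plane or $p=1$. For $1<p<2$, we only locate the error below the thresholds between $2^{p-1}$ and $2$. In fixed dimension $d\geq3$, the number of equal particles needed lies between the orders $n^{1+\alpha}$ and $n^2$. We have also not optimized the dependence on $\varepsilon$ in Theorem 4.5.
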